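# On Variance Functions That Identify an Outcome Missing Not at Random With a Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an outcome that is missing not at random and, among complete cases, follows a heteroscedastic normal regression on a shadow variable. Such models have been stated to identify the full data law, but this depends on how the variance changes with the mean. We settle the question for every nonconstant polynomial variance function $V$. When response probabilities are bounded away from zero, the full data law, and equally the outcome mean, is identified if and only if the range of the regression function can be joined to a complex zero of $V'$ by a path on which $V$ has positive real part. Thus $V(m)=a+m+m^3$ gives identification exactly when $a>0$. Without the bound on response probabilities, identification can also depend on the largest variance attained and on the zeros of the Hermite polynomials.

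## 1. Introduction

When the chance of observing an outcome depends on its value, the observed data do not by themselves determine its distribution. One remedy is a shadow variable, a fully observed correlate of the outcome that carries no further information about response. D'Haultfœuille (2010), Wang et al. (2014) and Zhao & Shao (2015) developed this approach. Miao & Tchetgen Tchetgen (2016) constructed three doubly robust estimators of the outcome mean within it, together with tests of two of their three working models. The third model, for the odds ratio between outcome and missingness, must be correct. It therefore matters whether the data determine the odds ratio when no model is imposed on it.

Write $Y$ for the outcome, $R$ for the indicator that it is observed, and $Z$ for the shadow variable. All statements are conditional on a fixed value of any covariates, which we suppress.

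**Assumption 1.** The variables $Z$ and $R$ are independent given $Y$, and $\mathrm{pr}(R=1\mid Y)>0$.

For a continuous outcome, Miao & Tchetgen Tchetgen (2016) rely on a location-scale model for the complete cases, with unrestricted location $\mu(z)$ and scale $\sigma(z)$. Following Miao et al. (2015), they state that it identifies the full data law for an unrestricted missingness process, under regularity conditions that the normal density satisfies.

This statement needs qualification. If $\mu(z)=\sigma(z)$ in the normal model, then $\mathrm{pr}(Y<0\mid z,R=1)=\Phi(-1)$ for all $z$, where $\Phi$ is the standard normal distribution function. Odds of missingness equal to $1$ and to $1+1(y<0)-\Phi(-1)$ then produce the same observed data and different outcome means. With constant $\sigma$ and continuously varying $\mu$, however, identification does hold. We ask which relationships between mean and variance give identification.

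**Assumption 2.** Given $Z=z$ and $R=1$, the outcome is normal with mean $\mu(z)$ and variance $V\{\mu(z)\}$. Given $R=1$, the variable $\mu(Z)$ lies in an open interval $J$ and falls in each open subinterval with positive probability. The function $V$ is positive and real analytic on $J$, and $E(|Y|\mid R=1)<\infty$.

This covers, for example, a mean that is linear in a scalar shadow variable with a variance or standard deviation that is polynomial in it. Later work obtains identification by assuming completeness (Miao et al., 2024) or solvability of an integral equation (Li et al., 2023). To our knowledge, it has not been determined which variance functions make this family complete. We give a necessary and sufficient condition for bounded completeness when $V$ is a polynomial, and further results for analytic $V$ and unbounded odds. The condition involves only the regression in complete cases.

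## 2. Identification criteria

Let $w(y)=\mathrm{pr}(R=0\mid y)/\mathrm{pr}(R=1\mid y)$ be the odds of missingness. Under Assumption 1,

$$
f(z,y,r)=\frac{w(y)^{1-r}f(z,y\mid r=1)}{1+E\{w(Y)\mid R=1\}} .
$$

Every nonnegative $w$ for which the expectation is finite defines such a law. Two odds functions give the same observed data law exactly when their difference $g$ satisfies

$$
E\{g(Y)\mid Z,R=1\}=0 . \tag{1}
$$

A quantity is *identified* over a class of odds functions if it agrees for any two members whose difference satisfies (1). *Positivity* refers to the class of bounded $w$, that is, to response probabilities bounded away from zero. Identification of the full data law under positivity is the same as bounded completeness of the family $N\{m,V(m)\}$, $m\in J$.

For a polynomial $V$, let $\Omega$ be the connected component of $\{m\in\mathbb C:\operatorname{Re}V(m)>0\}$ that contains $J$.

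**Theorem 1.** *Under Assumptions 1 and 2, with $V$ a nonconstant polynomial, the following are equivalent:*

*(a) the full data law is identified under positivity;*

*(b) $E(Y)$ is identified under positivity;*

*(c) $V'$ has a zero in $\Omega$.*

*If (c) fails, there is a bounded solution $g$ of (1) with $E\{Yg(Y)\mid R=1\}\neq0$.*

When (c) fails, any $w$ bounded away from zero can be replaced by $w+\varepsilon g$ for small $\varepsilon$. The failure is therefore not confined to special mechanisms. Even missingness completely at random cannot be distinguished from a mechanism that gives a different mean.

The next two theorems explain the criterion and apply beyond polynomials and bounded odds. For $0<T\le\infty$, let $\mathcal G_T$ be the space of functions with $\int|g(y)|e^{-y^2/(2t)}dy<\infty$ for all $0<t<T$, identifying functions that agree almost everywhere. The space $\mathcal G_\infty$ contains bounded functions, polynomials and the logistic odds $e^{\alpha+\gamma y}$. Put

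$$
D_T=\{t\in\mathbb C\setminus\{0\}:\operatorname{Re}(1/t)>1/T\}.
$$

This is the disc with diameter $(0,T)$, or the right half-plane if $T=\infty$. For $g\in\mathcal G_T$, the function

$$
u(m,t)=(2\pi t)^{-1/2}\int g(y)\exp\{-(y-m)^2/(2t)\}\,dy \tag{2}
$$

is holomorphic on $\mathbb C\times D_T$ and solves the heat equation $u_t=u_{mm}/2$. By uniqueness of Laplace transforms, $u(\cdot,t)\equiv0$ for one $t\in(0,T)$ implies $g=0$. By continuity, any solution of (1) in $\mathcal G_T$ belongs to

$$
\mathcal N_T=\big\{g\in\mathcal G_T:\ u\{m,V(m)\}=0\text{ for all }m\in J\text{ with }V(m)<T\big\}.
$$

Let $\mathrm{He}_n$ be the monic Hermite polynomials for the standard normal distribution. Call a zero $m_*$ of $V'$ *resonant* if $V''(m_*)=-2/\xi^2$, where $\xi\ne0$ is a zero of some $\mathrm{He}_n$. Resonance requires $V''(m_*)$ to lie in a fixed countable set of negative real numbers.

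**Theorem 2.** *Suppose that $V$ continues analytically from a point of $J$, along a path on which its values lie in $D_T$, to a point $m_*$ with $V'(m_*)=0$. Then $\mathcal N_T$ has dimension at most one, and $\mathcal N_T=\{0\}$ unless $m_*$ is resonant.*

In the other direction, suppose that the mean is a holomorphic function of the variance. The odds can then be changed freely in one tail and the change concealed in the other.

**Theorem 3.** *Suppose that $V<T$ on $J$ and that $b\{V(m)\}=m$ on $J$, where $b$ is holomorphic on $D_T$ and real on $(0,T)$. Suppose also that $\{b(t)-m_0\}/t$ has real part bounded below on $D_T$ for some real $m_0$. Let $L>0$, and let $g_0$ be bounded with compact support in $(-\infty,m_0-L]$. Then some locally square integrable $g\in\mathcal G_T$ equals $g_0$ on $(-\infty,m_0+L)$ and satisfies $u\{b(t),t\}=0$ for $0<t<T$. In particular, $\mathcal N_T$ has infinite dimension.*

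For instance, Theorem 3 applies with $T=\infty$ to $V(m)=cm^p$ on $J\subset(0,\infty)$, for every real $p\ge1/2$.

The resonant exception in Theorem 2 does occur.

**Corollary 1.** *Let $V(m)=a-(m-c)^2/\nu$ with $a,\nu>0$. If $\mathrm{He}_n(\nu^{1/2})=0$ for some $n$, then $\mathcal N_\infty$ is spanned by $\mathrm{He}_n\{(y-c)/a^{1/2}\}$. Otherwise $\mathcal N_\infty=\{0\}$. In particular, for a positive integer $\nu$, the variance function $m(1-m)/\nu$ identifies the full data law over odds in $\mathcal G_\infty$ if and only if $\nu\notin\{1,3\}$.*

For wholly unrestricted odds, the range of the shadow variable also matters. For a polynomial $V$, let $T_*$ be the infimum of the $T$ for which a path in $V^{-1}(D_T)$ joins $J$ to a zero of $V'$. Put $T_*=\infty$ if there is no such path.

**Corollary 2.** *Under Assumptions 1 and 2, let $V$ be a nonconstant polynomial and let the odds be unrestricted. If $\sup_JV<T_*$, the full data law is not identified. If $\sup_JV>T_*$ and no zero of $V'$ is resonant, it is identified.*

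## 3. Relation to previous identification results and comparisons

Theorem 1 gives the following rules, which cover all polynomials of degrees one to three.

| Variance function | Identified under positivity |
|---|---|
| Linear | Never |
| Quadratic | Exactly when $V$ is positive at its vertex |
| Cubic, with $V'$ having no real zero | Exactly when $V$ is positive at its inflection point |
| Any degree, with all zeros of $V'$ real | Exactly when $V'$ vanishes somewhere in the largest interval containing $J$ on which $V>0$ |

The first, second and fourth rows hold because $\Omega\cap\mathbb R$ is an interval, by Lemma A1 below. In the third row, the zeros of $V'$ lie on the vertical line through the inflection point, and $\operatorname{Re}V$ is constant on that line. In particular, neither a variance nor a standard deviation that changes linearly with the mean gives identification.

Known sufficient conditions for completeness include those for full exponential families (Newey & Powell, 2003) and location families (Mattner, 1993), and those of D'Haultfœuille (2011) and Hu & Shiu (2018). Theorem 2 recovers the homoscedastic normal case, since every point is a nonresonant zero of $V'$ when $V$ is constant. For nonconstant $V$, the two natural parameters trace only a curve, and the usual open-set argument is unavailable.

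Andrews (2017) showed that completeness is generic in large nonparametric classes. Among polynomial variance functions of any degree $k\ge2$, by contrast, identification and its failure both occur on open sets of coefficients. With $J=(2,3)$, condition (c) holds for all polynomials of degree $k$ near $m^k+1$ and fails for all those near $m^k-1$. Li et al. (2023) showed that a mean can be identified when the full data law is not. Theorem 1 shows that this does not happen under positivity in the present models.

The closest mathematical work is that of Nadirashvili & Varkentina (2014), who ask on which curves a bounded solution of the heat equation can vanish. Using the maximum principle, they show that a zero curve has no local minimum in time and must reach the initial line. Such restrictions do not distinguish among the functions

$$
V(m)=a+m+m^3 , \tag{3}
$$

all of whose graphs rise monotonically from the initial line to infinity. Yet (3) gives identification under positivity exactly when $a>0$.

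The same example illustrates Corollary 2. The zeros $\pm i/3^{1/2}$ of $V'$ are nonresonant. For $a>0$, the ratio $|V|^2/\operatorname{Re}V$ increases along the imaginary axis from $a$ at the origin to $a+4/(27a)$ at these zeros. Hence $T_*=\max\{\inf_JV,\ a+4/(27a)\}$. With $a=1$ and unrestricted missingness, the law is identified if the supremum of the variance exceeds $31/27$, and is not identified if it is below $31/27$.

Two ingredients of the proofs have precedents. Expansion in heat polynomials at a multiple zero is standard (Angenent & Fiedler, 1988; Poláčik & Šverák, 2008), and Papanicolaou et al. (2019) study multiple zeros in the complex domain. Theorem 2 applies this expansion after continuing the regression curve to complex means and variances. Constructing a solution that vanishes on a prescribed curve is the inverse problem of the method of images (Lerche, 1986), where linear and square-root boundaries are classical. These supply the solutions of (1) for degrees one and two. For higher degrees we use a reflection inequality, (A1) below, and a separate argument for boundedness.

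The double robustness theorem of Miao & Tchetgen Tchetgen (2016) assumes a correct parametric odds ratio and unique solutions of the limiting estimating equations, and is unaffected by our results. When (c) fails, however, a law satisfying all three working models can share its observed data distribution with a law that has a different mean. The three estimators, and every goodness-of-fit test, then behave identically under the two laws.

## 4. Discussion

Identification through Theorem 2 rests on analytic continuation, and we claim no rate of estimation. Near the boundary $a=0$ in (3), sampling error in the fitted variance function will leave the criterion undecided.

Theorem 1 has no exceptional cases, but the results for unrestricted odds do. Corollary 2 leaves open the equality $\sup_JV=T_*$, and at a resonant zero Theorem 2 in general only bounds the dimension of $\mathcal N_T$. Condition (c) is also specific to polynomials. The function $e^m$ has no critical point, although its graph is a set of uniqueness for bounded continuous $g$ by Theorem 1 of Nadirashvili & Varkentina (2014). We have not treated nonnormal errors, or a location-scale model imposed on the incomplete cases.

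Equation (1) also governs nonparametric instrumental variable regression. Theorem 1 therefore characterizes identification of a bounded structural function when the first stage is normal with a polynomial variance function.

## Appendix

The letters $c$ and $C$ denote constants that may change between occurrences, and they are positive when they appear in inequalities. We prove Theorem 1 after the results on which it depends.

### Proof of Theorem 2

We use the following theorem of Schur (1929, 1931). For $n\ge2$, write $\mathrm{He}_n(x)=K_n(x^2)$ or $xK_n(x^2)$ according as $n$ is even or odd. Then $K_n$ is irreducible over the rationals. The $K_n$ are monic, and they are distinct because their second coefficients are $-n(n-1)/2$. Hence different Hermite polynomials have no common nonzero root.

Allow $g$ to be complex valued, which does not change the dimension of $\mathcal N_T$ over the corresponding field, and let $0\neq g\in\mathcal N_T$. By continuation along the path, $u\{m,V(m)\}=0$ near $m_*$. Put $x=m-m_*$ and $\tau=t-V(m_*)$. The heat equation lets us group the Taylor series of $u$ as

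$$
u=\sum_{n\ge0}a_nP_n(x,\tau),\qquad P_n(x,\tau)=\sum_{0\le j\le n/2}\frac{n!}{j!\,(n-2j)!}\,x^{n-2j}(\tau/2)^j ,
$$

where $a_n=\partial_m^nu\{m_*,V(m_*)\}/n!$. Let $n$ be the least index with $a_n\ne0$.

On the curve, $\tau=\kappa x^2+O(x^3)$ with $\kappa=V''(m_*)/2$. The coefficient of $x^n$ in $u\{m,V(m)\}$ is therefore $a_nP_n(1,\kappa)$, and it must vanish. Since $P_n(1,0)=1$, we have $\kappa\neq0$ and may write $\kappa=-1/\xi^2$. Then $0=P_n(1,\kappa)=\xi^{-n}\mathrm{He}_n(\xi)$, so $m_*$ is resonant.

By Schur's theorem, $\kappa$ determines $n$. Thus the same coefficient $a_n$ is nonzero for every nonzero member of $\mathcal N_T$. The linear functional $g\mapsto a_n$ is injective, and the dimension is at most one. $\square$

### Proof of Corollary 1

Apply Theorem 2 along the real segment from $J$ to the vertex, where $V''=-2/\nu$. For $g(y)=\mathrm{He}_n\{(y-c)/a^{1/2}\}$, we have $u(m,t)=a^{-n/2}P_n(m-c,t-a)$. Therefore

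$$
u\{m,V(m)\}=(a\nu)^{-n/2}(m-c)^n\,\mathrm{He}_n(\nu^{1/2}),
$$

which proves the description of $\mathcal N_\infty$. In the resonant case, the odds $1+g^+$ and $1+g^-$ are observationally equivalent. By irreducibility, $K_n$ has a rational root only for $K_2(x)=x-1$ and $K_3(x)=x-3$. $\square$

### Proof of Theorem 3

Translate $Y$ so that $m_0=0$. Put $\lambda=1/(2T)$, and let $\theta(s)=b(t)/t$ at $t=1/(2s)$. The $N\{b(t),t\}$ density is proportional to $\exp\{\theta(s)y-sy^2\}$. Choose a real $\kappa$ such that $\vartheta(s)=\theta(s+\lambda)+\kappa$ has nonnegative real part for $\operatorname{Re}s>0$. By Pick's theorem for the half-plane, the matrix

$$
A_{ij}=\frac{\vartheta(s_i)+\vartheta(s_j)}{s_i+s_j}
$$

is positive semidefinite for any $s_1,\dots,s_n>0$.

Let $\mathcal P$ be the space of finite real combinations $p(y)=\sum_ic_i\exp\{\vartheta(s_i)y-s_iy^2\}$, and put $q(y)=\max(y^2,L^2)$. For real $a$ and $s>0$, the derivative of $e^{ay-sq(y)}$ integrates to zero, so

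$$
\int q'(y)e^{ay-sq(y)}dy=\frac as\int e^{ay-sq(y)}dy .
$$

It follows that

$$
2\int_{|y|>L}y\,p(y)^2dy=\sum_{i,j}c_ic_jA_{ij}\int e^{\vartheta(s_i)y-s_iq(y)}\,e^{\vartheta(s_j)y-s_jq(y)}\,dy .
$$

The integrals on the right form a Gram matrix, whose entrywise product with $A$ is positive semidefinite. We obtain the reflection inequality

$$
\int_{-\infty}^{-L}|y|\,p(y)^2dy\le\int_L^\infty y\,p(y)^2dy\qquad(p\in\mathcal P). \tag{A1}
$$

Let $\tilde g_0(y)=g_0(y)e^{-\kappa y-\lambda y^2}$. By (A1), the functional $p\mapsto-\int\tilde g_0p$ is bounded in the norm of $L^2\{(L,\infty),y\,dy\}$. The Hahn–Banach and Riesz theorems give a function $\tilde g_1$, supported in $[L,\infty)$, such that $\int\tilde g_1(y)^2y^{-1}dy<\infty$ and $\int(\tilde g_0+\tilde g_1)p=0$ for all $p\in\mathcal P$.

Set $g(y)=\{\tilde g_0(y)+\tilde g_1(y)\}e^{\kappa y+\lambda y^2}$. This function is locally square integrable, and it lies in $\mathcal G_T$ by the Cauchy–Schwarz inequality. It satisfies

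$$
\int g(y)\exp\{\theta(s)y-sy^2\}\,dy=0\qquad(s>\lambda), \tag{A2}
$$

as required. $\square$

### Proof of Theorem 1

The first of two lemmas collects the geometry of a polynomial map.

**Lemma A1.** *Let $V$ be a nonconstant real polynomial, and let $\Omega_T$ be a component of $V^{-1}(D_T)$ that meets $\mathbb R$.*

*(i) The set $\Omega_T$ is symmetric about $\mathbb R$. Every $t\in D_T$ has the same number $d$ of preimages in $\Omega_T$, counted with multiplicity, and $d=1$ if and only if $V'$ has no zero in $\Omega_T$.*

*(ii) If $d=1$, the inverse $b:D_T\to\Omega_T$ is holomorphic, and is real and strictly monotone on $(0,T)$. As $t\to0$ in $D_T$, $b(t)-m_0\sim ct^{1/j}$, where $m_0$ is a real zero of $V$ of multiplicity $j$ and $c$ is real and nonzero.*

*(iii) The set $\Omega_\infty\cap\mathbb R$ is an interval.*

*Proof.* Symmetry holds because $V$ is real. The map $V:\Omega_T\to D_T$ is proper and holomorphic, so it has a degree $d$. A critical point forces $d\ge2$. Without one, the map is a covering of a simply connected domain, so $d=1$.

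In that case, symmetry and injectivity make $b$ real and monotone on $(0,T)$. As $t\to0$, $b(t)$ approaches the zero set of $V$, and it approaches a single zero because $D_T\cap\{|t|<\varepsilon\}$ is connected. Local inversion gives (ii).

For (iii), join two real points of $\Omega_\infty$ by a path in $\Omega_\infty$, and reflect its lower parts into the upper half-plane. This path and its conjugate form a closed curve on which $\operatorname{Re}V>0$. Every intermediate real point is on the curve or has nonzero winding number. The minimum principle for $\operatorname{Re}V$ shows that $V$ is positive there. $\square$

The second lemma shows that the solution in Theorem 3 can be taken bounded.

**Lemma A2.** *Suppose that (c) fails. Replace $Y$ by $\pm(Y-m_0)$ so that the inverse $b$ of $V$ on $\Omega$ is increasing on $(0,\infty)$ with $b(0+)=0$. There is a bounded $g\ne0$, nonnegative on $(-\infty,0)$, with $u\{b(t),t\}=0$ for all $t>0$.*

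*Proof.* Let $k$ be the degree of $V$. If $k=1$, then $V(m)=cm$ with $c>0$. Take $g(y)=1$ for $y<0$ and $g(y)=-e^{-2y/c}$ for $y>0$. Then $g(y)e^{y/c}$ is odd, which gives the result.

If $k=2$, then $V(m)=c(m+a)^2-ca^2$ with $c>0$ and $a\ge0$. Take

$$
g(y)=\Phi(c^{-1/2})-\Phi\{(y+a)/(ac^{1/2})\},
$$

reading the last term as $1(y>0)$ when $a=0$. Then $u(m,t)=\Phi(c^{-1/2})-\Phi\{(m+a)/(t+ca^2)^{1/2}\}$, which vanishes on the curve.

Now let $k\ge3$, and put $\beta=1-1/k>1/2$ and $\theta(s)=2s\,b\{1/(2s)\}$.

*Step 1: a contour.* The algebraic function $\theta$ is continuous on $\operatorname{Re}s\ge0$ and continues holomorphically across all but finitely many points of the imaginary axis. At the remaining points and at infinity it has convergent Puiseux expansions. These give

$$
\theta(s)\sim c_0s^\beta\quad(s\to0),\qquad \theta(s)\sim c_\infty s^{1-1/j}\quad(s\to\infty),
$$

with $c_0,c_\infty>0$ and $1\le j\le k$. In both limits, $\theta'=O(|\theta/s|)$. At any other singular point $s_0$ the ramification index is at most $k$, so $\theta'=O(|s-s_0|^{-\beta})$.

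If $t$ is not real, neither is $b(t)$, because $V\{b(t)\}=t$. Since $b'>0$ on $(0,\infty)$, connectedness shows that $\operatorname{Im}b(t)$ has the sign of $\operatorname{Im}t$ throughout $\operatorname{Re}t\ge0$. Thus

$$
\operatorname{Re}\{b(i\tau)/(i\tau)\}=\operatorname{Im}b(i\tau)/\tau>0\qquad(\tau\in\mathbb R,\ \tau\ne0).
$$

The expansion at infinity and the minimum principle now give $\operatorname{Re}\theta>0$ on the closed right half-plane, except at $0$.

Choose a finite symmetric subset $S$ of the imaginary axis that contains $0$ and the singular points, and whose extreme points $\pm i\omega$ are sufficiently far out. Join consecutive points of $S$ by the two equal sides of a flat isosceles triangle in the left half-plane. At $\pm i\omega$, attach rays in the directions $e^{\pm i\psi}$, with $\psi$ slightly larger than $\pi/2$. Call this contour $\Gamma$, orient it upwards, and let $\Lambda$ be the closed region to its right.

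For sufficiently flat triangles and small $\psi-\pi/2$, the function $\theta$ extends continuously to $\Lambda$ and holomorphically off $S$, with $\operatorname{Re}\theta>0$ on $\Lambda\setminus\{0\}$. Near $0$ and infinity this follows from the expansions, whose leading exponents lie in $[0,1)$. Elsewhere it follows by compactness.

Each straight piece of $\Gamma$ has one end in $S$. If $\rho$ denotes distance from that end, then $\operatorname{Re}s\le-c\rho$. On the rays and the two pieces at $0$, we have $|\theta'|+|\theta/s|\le C\rho^{\beta-1}$. On the other pieces, $|\theta/s|\le C$, $|\theta'|\le C\rho^{-\beta}$ and $\operatorname{Re}\theta\ge c$.

*Step 2: a kernel.* For $h,x>0$, define

$$
M(h,x)=1+\frac1{2\pi i}\int_\Gamma e^{sx}\{e^{-h\theta(s)}-1\}\frac{ds}s .
$$

Differentiation, with an integration by parts for the second formula, gives

$$
M_h=-\frac1{2\pi i}\int_\Gamma\frac{\theta(s)}se^{sx-h\theta(s)}ds,\qquad \frac xhM_x=\frac1{2\pi i}\int_\Gamma\theta'(s)e^{sx-h\theta(s)}ds .
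$$

Step 1 and the inequality $|e^{-h\theta}-1|\le h|\theta|$ yield

$$
|M-1|\le Chx^{-\beta},\qquad |M_h|+\frac xh|M_x|\le C\big(x^{-\beta}+e^{-ch}x^{-1/k}\big). \tag{A3}
$$

For $0<v<y$, put $h=y-v$ and $x=y^2-v^2$, and let

$$
K(y,v)=\partial_y\{M(y-v,y^2-v^2)\}=M_h+2yM_x .
$$

Since $x\ge hy$, (A3) gives

$$
|K(y,v)|\le C\{(hy)^{-\beta}+e^{-ch}(hy)^{-1/k}\},\qquad \int_0^y|K(y,v)|\,dv\le C(y^{1-2\beta}+y^{-1/k}). \tag{A4}
$$

Fix $L\ge1$ such that the last bound is at most $1/2$ for $y\ge L$. Take a nonzero, nonnegative, continuously differentiable $g_0$ supported in $[-L-1,-L]$. Let $g$ be the function supplied by Theorem 3 with $T=\infty$. It remains to show that $g$ is bounded on $(L,\infty)$.

*Step 3: an integral equation.* Fix $y>L$, and for $s\in\Lambda$ set

$$
\Psi(s)=\int_{-y}^yg(v)\exp\{s(y^2-v^2)-\theta(s)(y-v)\}\,dv .
$$

Then $|\Psi(s)|\le C\exp\{y^2\max(\operatorname{Re}s,0)\}$. For real $s>0$, (A2) shows that $-\Psi(s)$ equals the same integral taken over $|v|>y$. There the exponent is at most $-s(v^2-y^2)/2$ for large $s$, because $0\le\theta(s)=o(s)$. Hence $\Psi(s)\to0$ as $s\to+\infty$.

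The Phragmén–Lindelöf principle, applied in the first and fourth quadrants, shows that $\Psi$ is bounded on the right half-plane. It is therefore bounded on $\Lambda$. By Vitali's theorem applied to the dilations of $\Psi$, it tends to zero along every ray with $|\arg s|<\psi$. Dominated convergence shows that the integral of $\Psi(s)/s$ over large circular arcs in $\Lambda$ tends to zero. By Cauchy's theorem, its integral over $\Gamma$, indented to pass to the right of $0$, vanishes.

We may exchange the two integrations. Indeed, the absolute integral over $s$ is at most $C\{1+|\log(y^2-v^2)|\}$, and $g$ is locally square integrable. On the indented contour, $(2\pi i)^{-1}\int e^{sx}ds/s=1$ for $x>0$. The indentation can be removed from the remaining integral, whose integrand is $O(|s|^{\beta-1})$ at $0$. We obtain

$$
\int_L^yg(v)M(y-v,y^2-v^2)\,dv=-F(y)\qquad(y>L), \tag{A5}
$$

where the substitution $a=y+v$ in the part with $v<0$ gives

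$$
F(y)=\int_0^\infty g_0(a-y)\,M\{2y-a,\ a(2y-a)\}\,da .
$$

The integrand is understood to be zero off the support of $g_0(a-y)$.

*Step 4: boundedness.* On that support, $h=2y-a$ lies in $[a+2L,\,a+2L+2]$ and $x=ah$. The derivative of the integrand with respect to $y$ is

$$
-g_0'(a-y)M+2g_0(a-y)\{M_h+(x/h)M_x\}.
$$

By (A3) and $\beta>1/2$, its modulus is at most $C(1+a^{-\beta})$, uniformly in $y$. For each $y$, the variable $a$ ranges over an interval of length at most one. Hence $F$ is Lipschitz on $(L,\infty)$.

Also by (A3), $M(y-v,y^2-v^2)\to1$ as $y\downarrow v\ge L$. It therefore equals $1+\int_v^yK(y',v)\,dy'$. Substituting in (A5), applying Fubini's theorem and differentiating, we find

$$
g(y)+\int_L^yK(y,v)g(v)\,dv=-F'(y)
$$

for almost every $y>L$. The integral operator has norm at most $1/2$ on $L^\infty(L,\infty)$, so this equation has a bounded solution. By (A4), it is a Volterra equation whose kernel is bounded by $C(y-v)^{-\beta}$ with $\beta<1$. Its locally integrable solution is therefore unique, and $g$ is bounded. $\square$

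*Proof of Theorem 1.* Clearly (a) implies (b). We prove the two remaining implications.

**1. Condition (c) implies (a).** Let $g$ be a bounded solution of (1). Then $u\{m,V(m)\}=0$ throughout $\Omega$.

Let $V$ have leading term $a_km^k$. For large real $t$, the solutions of $V(m)=t$ form $k$ smooth branches with

$$
m(t)=\zeta t^{1/k}+O(1),\qquad m'(t)=O(t^{1/k-1}),\qquad a_k\zeta^k=1 .
$$

A branch is real exactly when $\zeta$ is real. Each branch stays in one component of $\{\operatorname{Re}V>0\}$, and at least two lie in $\Omega$ by Lemma A1(i).

If two of these are real, they tend to $+\infty$ and $-\infty$, so $\mathbb R\subset\Omega$ by Lemma A1(iii). Then $V$ has a positive minimum on $\mathbb R$, at which $V''\ge0$. This point is not resonant, and Theorem 2 gives $g=0$.

Otherwise $\Omega$ contains a conjugate pair of branches $p(t)\pm iq(t)$, where $q(t)>0$ has exact order $t^{1/k}$. If $k=2$, then $V$ is concave. By Corollary 1, $g$ is a multiple of a nonconstant polynomial or is zero, so boundedness gives $g=0$.

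For $k\ge3$, put $U(\eta,t)=u\{p(t)+i\eta,t\}$ for $|\eta|\le q(t)$. This function vanishes at $\eta=\pm q(t)$ and satisfies

$$
U_t=-U_{\eta\eta}/2-ip'U_\eta .
$$

Let $\mathcal E(t)=\|U\|^2$, with norms taken in $L^2(-q,q)$. Integration by parts and Poincaré's inequality $\|U\|\le(2q/\pi)\|U_\eta\|$ give

$$
\mathcal E'\ge\|U_\eta\|^2-2|p'|\,\|U\|\,\|U_\eta\|\ge(1-4q|p'|/\pi)\|U_\eta\|^2 .
$$

Since $q|p'|=O(t^{2/k-1})\to0$, we have $\mathcal E'\ge ct^{-2/k}\mathcal E$ for all large $t$. If $\mathcal E$ were positive at such a $t$, it would grow at least as fast as a multiple of $\exp(ct^{1-2/k})$.

On the other hand, (2) gives $|U|\le\|g\|_\infty e^{q^2/(2t)}$, so $\mathcal E=O(t^{1/k})$. Hence $\mathcal E(t)=0$ for large $t$. The entire function $u(\cdot,t)$ then vanishes on a segment, so $g=0$.

**2. Failure of (c) implies failure of (b).** Take the normalization and the function $g$ of Lemma A2. Since $J\subset b\{(0,\infty)\}$, this function solves (1).

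For $m<b(t)$ and a standard Brownian motion $B$, the process

$$
u(m+B_\tau,t-\tau)=E\{g(m+B_t)\mid B_\tau\}\qquad(0\le\tau<t)
$$

is a bounded continuous martingale with terminal value $g(m+B_t)$. Stop it when $m+B_\tau$ first equals $b(t-\tau)$, at which time its value is zero. If this does not occur before $t$, then $m+B_t\le0$ and the terminal value is almost surely nonnegative. Thus $u(m,t)\ge0$ for $m<b(t)$, and consequently $u_m\{b(t),t\}\le0$.

This derivative is analytic in $t$, and we claim that it is not identically zero. If $\partial_m^nu$ and $\partial_m^{n+1}u$ vanish along the curve, differentiating the former along the curve and using the heat equation shows that $\partial_m^{n+2}u$ vanishes there too. If the claim were false, induction would give $u\equiv0$ and hence $g=0$.

So $u_m\{b(t),t\}<0$ outside a discrete set. For $Y\sim N(m,t)$, we have $E\{Yg(Y)\}=mu+tu_m$. Assumption 2 now gives

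$$
E\{Yg(Y)\mid R=1\}=E\big[V(\mu)\,u_m\{\mu,V(\mu)\}\mid R=1\big]<0,\qquad\mu=\mu(Z).
$$

For small $\varepsilon>0$, the bounded odds $1$ and $1+\varepsilon g$ give the same observed data law and different values of $E(Y)$. $\square$

### Proof of Corollary 2

Put $\bar V=\sup_JV$. An admissible odds function is integrable against $N\{m,V(m)\}$ for a dense set of $m\in J$, so it lies in $\mathcal G_{\bar V}$. If $\bar V>T_*$ and no zero of $V'$ is resonant, Theorem 2 with $T=\bar V$ gives identification.

If $\bar V<T_*$, choose $T$ strictly between them. The component of $V^{-1}(D_T)$ containing $J$ has no zero of $V'$, so Lemma A1 provides a bounded inverse $b$. Change the sign of $Y$ if necessary to make $b$ increasing. Then $\{b(t)-m_0\}/t\sim ct^{1/j-1}$ with $c>0$. This function has positive real part near $0$ and is bounded on the rest of $D_T$, so Theorem 3 gives a nonzero $g\in\mathcal N_T$.

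The interval $J$ is bounded, $\bar V<T$, and $g$ vanishes near $m_0$, the only possible zero of $V$ in the closure of $J$. Hence $E\{|g(Y)|\mid Z,R=1\}$ is bounded. The odds $1+g^+$ and $1+g^-$ are therefore admissible, distinct and observationally equivalent. $\square$
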